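# The Limits of Saturation under Subtractive Constraints in Linear Hebbian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller and MacKay stated that a subtractive constraint leaves at most one synapse of a Hebbian cell unsaturated, whatever quantity the constraint conserves. Their argument needs the subtracted vector $\mathbf s$ to be parallel to the normal $\mathbf c$ of the constraint surface. We show that the statement can fail otherwise, and find its sharp replacement. Consider one cell with a linear learning rule and a positive definite correlation matrix of condition number at most $\kappa$. Let $\mathbf s$ and $\mathbf c$ be positive, with the ratios $c_i/s_i$ varying by at most a factor $\rho$. A linearly stable state with $m\ge2$ unsaturated synapses, the others strictly pressed against their limits, can exist if and only if

$$\rho>\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2(m-1)}.$$

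We also find the exact angle between $\mathbf s$ and $\mathbf c$ needed to stabilize a given spectrum. With suitable positive correlations and a teacher input, an arbitrarily small mismatch makes a fully graded receptive field attract every initial condition, and for $\rho\le2$ this happens at the optimal order of $\kappa$. Finally, for fixed $\kappa$ and without hard limits, every subtractive signal amplifies synaptic noise exponentially in the number of synapses. We determine the optimal exponent.

---

Models of correlation-based development usually hold some measure of synaptic strength fixed. Miller and MacKay [8, 9] showed that the outcome depends on how this is done. Rescaling the weights gives a graded receptive field, while subtracting a fixed pattern from them drives all but one to a limit. The second result extends a theorem of Linsker [5], and underlies the use of subtraction to sharpen receptive fields.

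A subtractive constraint involves two vectors. One, $\mathbf s$, says how the decay is shared among the synapses. The other, $\mathbf c$, says how much each synapse contributes to the conserved quantity. Different cellular processes set these vectors, and they need not agree. For example, a cell might regulate its mean firing rate by a decay that is equal at all synapses. Then $\mathbf s$ is uniform, while $\mathbf c$ lists the mean input rates.

Theorems 4 and 5 of the memo [8] assert instability and saturation for every subtractive constraint, and its footnote 5 expects no major changes when $\mathbf s\neq\mathbf c$. The proofs infer a positive eigenvalue of the linearized dynamics $\mathbf D$ from an inequality $\mathbf e^{\mathrm T}\mathbf D\mathbf e>0$. For symmetric correlations this is valid when $\mathbf s\propto\mathbf c$, the case treated in the journal version [9]. Otherwise $\mathbf D$ need not be symmetric on the constraint surface, and the inference fails.

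Later work has touched on this mismatch. Wiskott and Sejnowski [13] studied which combinations of growth and normalization rules derive from an objective function. Kempter, Gerstner and van Hemmen [4] showed that stabilizing the output rate yields subtractive normalization of the summed weights when mean input rates and correlations are the same at all synapses. We know of no earlier bound on the number of unsaturated synapses under a mismatched constraint.

In this paper we determine how far the instability and saturation theorems extend. Several of our tools come from control and approximation theory. The residue formula we start from is that of single-input pole placement [7], and we use the classical extremal property of Chebyshev polynomials [12]. The treatment of noise rests on known decay bounds for controllability Gramians [2, 11]; see [10] for related limits on control energy.

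## 1 A Simple Example of a Stable Graded Receptive Field

Take three synapses, with weights limited to $[0,20]$, and let

$$\frac{d}{dt}\mathbf w=\mathbf C\mathbf w-\epsilon\,(1,1,1)^{\mathrm T},\qquad \mathbf C=\begin{pmatrix}112&50&1\\50&28&7\\1&7&12\end{pmatrix}.$$

All correlations are positive. The leading minors are $112$, $636$ and $2816$, so all three eigenvalues are positive. The hypotheses of Theorems 4 and 5 of [8] therefore hold. The point $\mathbf w^*=(1,1,14)^{\mathrm T}$ is fixed, with $\epsilon=176$.

If $\epsilon$ is set to conserve $w_1+w_2+w_3$, this point repels in every direction along the constraint plane. Now let $\epsilon$ conserve $20w_1+w_2+w_3$ instead. By Eq. 7 below, the characteristic polynomial on the constraint plane becomes

$$z^2+\tfrac{21}{22}\,z+\tfrac{280}{11}.$$

Both roots have negative real part. The same point is now stable, with no synapse saturated.

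## 2 Stable States under a Subtractive Constraint

### 2.1 Formulation

A cell has $N\ge2$ synapses, with weights in $[w_{\min},w_{\max}]$. We study

$$\frac{d}{dt}\mathbf w=\mathbf C\mathbf w+\mathbf b-\epsilon\,\mathbf s-\boldsymbol\nu,\qquad \mathbf c\cdot\mathbf w=\text{constant}.\tag{1}$$

Throughout, $\mathbf C$ is symmetric and positive definite. Its condition number is the ratio of its largest to its smallest eigenvalue. The constant vector $\mathbf b$ is the correlation of the inputs with a teacher, as in the map alignment model of [8]; it is zero in unsupervised learning. The scalar $\epsilon$ enforces the constraint. The vector $\boldsymbol\nu$ enforces the limits: $\nu_i\ge0$ at $w_{\max}$, $\nu_i\le0$ at $w_{\min}$, and $\nu_i=0$ in between.

Except in Theorems 1 and 6, $\mathbf s$ and $\mathbf c$ have positive entries. We put $h_i=c_i/s_i$ and $\mathbf H=\operatorname{diag}(h_i)$, and call $\max h_i/\min h_i$ the *mismatch*. The S1 constraint of [8] has mismatch 1. We write $\mathbf n=(1,\dots,1)^{\mathrm T}$, and $\Omega$ for the set of weight vectors that obey the limits and the constraint.

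At a fixed point, let $F$ be the set of unsaturated synapses. With the other synapses held fixed, perturbations in the plane $\mathbf c_F^\perp$ evolve under

$$\mathbf D=\left(\mathbf 1-\frac{\mathbf s_F\mathbf c_F^{\mathrm T}}{\mathbf s_F\cdot\mathbf c_F}\right)\mathbf C_F\Big|_{\mathbf c_F^\perp},\tag{2}$$

where the subscript denotes restriction to $F$.

**Definition 1** *A fixed point is* regular *if $\nu_i\ne0$ at every saturated synapse. A regular fixed point is* stable *if all eigenvalues of $\mathbf D$ have negative real part, and* unstable *if one has positive real part.*

Interior fixed points are always regular. Lemma 1 in Appendix A shows that stability in this sense also protects against perturbations of the saturated synapses. Equation 2 is the linearization on any smooth constraint surface, with $\mathbf c$ its normal at the fixed point. The instability results of this section therefore also cover nonlinear constraints.

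### 2.2 The exact threshold for instability

**Conclusion 1** *For a given spectrum, whether an interior fixed point can be stable is decided by the angle between $\mathbf s$ and $\mathbf c$.*

For $\lambda_1>\dots>\lambda_N>0$, define

$$\Lambda=\sum_{a=1}^N\ \prod_{b\ne a}\frac{\lambda_a}{|\lambda_a-\lambda_b|}.\tag{3}$$

**Theorem 1** *Let $\mathbf s$ and $\mathbf c$ be any vectors at an angle $\theta<\pi/2$. There is a matrix $\mathbf C$ with eigenvalues $\lambda_1,\dots,\lambda_N$ whose interior fixed points are stable if and only if $\sec\theta>\Lambda$. If $\sec\theta<\Lambda$, they are unstable for every such $\mathbf C$. If $\mathbf C$ has a repeated eigenvalue, they are unstable at every angle.*

Stability thus requires well separated eigenvalues. At a fixed angle, they must fall off at least quadratically with their rank.

**Corollary 1** *Define $\tau\ge0$ by $\cosh\tau=\sec\theta$. If an interior fixed point is stable, then for $2\le k\le N$,*

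$$\frac{\lambda_k}{\lambda_1}<\tanh^2\frac{\tau}{2(k-1)}.$$

The exponent 2 is critical.

**Corollary 2** *Let $\lambda_a=a^{-\alpha}$ for $a=1,\dots,N$. As $N\to\infty$, the threshold $\Lambda$ stays bounded if $\alpha>2$, and grows at least exponentially if $0<\alpha<2$. If $\alpha=2$, then $\Lambda=4^N/\binom{2N}{N}-1\sim\sqrt{\pi N}$.*

### 2.3 How many synapses can remain unsaturated?

**Conclusion 2** *For large condition number $\kappa$ and mismatch $\rho$, the largest possible number of unsaturated synapses in a stable regular state is about $1+\frac14\sqrt\kappa\,\ln\rho$.*

**Theorem 2** *Let $m\ge2$, $\kappa>1$ and $\rho\ge1$, and put*

$$\rho_m(\kappa)=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2(m-1)}.\tag{4}$$

*Consider cells with condition number at most $\kappa$ and mismatch at most $\rho$.*

*(a) If $\rho\le\rho_m(\kappa)$, no regular fixed point with $m$ or more unsaturated synapses is stable. If $\rho<\rho_m(\kappa)$, all such points are unstable.*

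*(b) If $\rho>\rho_m(\kappa)$, some such cell has a stable regular fixed point with $m$ unsaturated synapses. One may take $N=m+1$, $\mathbf b=\mathbf 0$ and limits $[0,1]$.*

At $\rho=1$ we recover the classical saturation theorem. For $\kappa=100$, that theorem survives any mismatch up to $1.49$, while a mismatch of 10 allows six unsaturated synapses and no more.

Some correlation matrices force saturation however large the mismatch. They have a simple description.

**Theorem 3** *Fix $\mathbf C$ and $\mathbf s$. The following are equivalent:*

1. *$s_iC_{jj}\ge s_jC_{ij}$ for all $i\ne j$.*
2. *For every positive $\mathbf c$, every $\mathbf b$ and every value of the constraint, each regular fixed point with two or more unsaturated synapses is unstable.*

For uniform decay, the condition $C_{ii}C_{jj}>C_{ij}^2$ of [8] must therefore be replaced by $C_{jj}\ge C_{ij}$. The new condition holds when all inputs have the same variance, and in particular for the Gaussian correlation functions simulated in [8]. It fails in section 1, where $C_{12}>C_{22}$.

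## 3 Convergence from Every Initial Condition

A stable graded state might have a small basin, so that most trajectories still saturate. We now give two constructions in which it attracts everything, with the hard limits fully taken into account.

### 3.1 Hebbian learning that acts as anti-Hebbian learning

**Conclusion 3** *For suitable positive correlations, an arbitrarily small mismatch turns Hebbian learning into descent of a strictly convex function.*

**Theorem 4** *Suppose the ratios $h_i$ are distinct. Choose distinct $\beta_1,\dots,\beta_N>0$ and any $g_1,\dots,g_N>0$, and put*

$$u^a_i=\frac{c_i}{h_i+\beta_a},\qquad \mathbf C=\sum_a g_a\,\mathbf u^a\mathbf u^{a\mathrm T}.\tag{5}$$

*Then $\mathbf C$ is positive definite with positive entries. For every $\mathbf b$, all trajectories in $\Omega$ converge exponentially to the minimizer $\mathbf w^*$ over $\Omega$ of*

$$\Phi(\mathbf w)=\tfrac12\sum_a g_a\beta_a(\mathbf u^a\cdot\mathbf w)^2-\mathbf H\mathbf b\cdot\mathbf w .$$

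*Every point of $\Omega$ is the limit for some $\mathbf b$. If $\mathbf w^*$ is interior, it minimizes $\frac12\mathbf w^{\mathrm T}\mathbf C\mathbf w+\mathbf b\cdot\mathbf w$ on the plane $\mathbf s\cdot\mathbf w=\mathbf s\cdot\mathbf w^*$.*

When $\mathbf C$ and $\mathbf b$ are covariances, the last function is half the output variance, up to a constant. S1 dynamics with the same $\mathbf s$ increase this function and flee $\mathbf w^*$ in every direction. The two outcomes are opposite, although $\mathbf c$ may be as close to $\mathbf s$ as we please.

Equation 5 has a simple interpretation when the decay is uniform and $\mathbf c$ lists the mean rates. The inputs share independent sources of fluctuation, and each source affects an input by the saturating amount $c_i/(c_i+\beta_a)$.

The ratios must be distinct. If $h_i=h_j$, some teacher produces a regular fixed point with $F=\{i,j\}$, and this point is unstable for every $\mathbf C$ by Theorem 1 with $\theta=0$.

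### 3.2 Global convergence at the optimal condition number

Theorem 4 gives no control of the condition number. By Theorem 2, a stable state with $N$ unsaturated synapses requires $\kappa>16(N-1)^2/\ln^2\rho$.

**Conclusion 4** *For $\rho\le2$, and with a teacher, this bound is attained up to a constant factor with uniform decay, positive correlations and global convergence.*

**Theorem 5** *There is an absolute constant $A_0$ with the following property. For every $N\ge2$ and $1<\rho\le2$, there are a vector $\mathbf c\in[1,\rho]^N$ and a positive definite $\mathbf C$, with positive entries and condition number at most $A_0N^2/(\rho-1)^2$, such that the following holds.*

*Let $\mathbf s=\mathbf n$ and let the limits be $[0,1]$. Let $\mathbf w^*\in[\frac14,\frac34]^N$ be any pattern whose first $\lceil7N/8\rceil$ entries are equal. Let $\mathbf b$ be $-\mathbf C\mathbf w^*$ plus any multiple of $\mathbf n$. Then $\mathbf w^*$ is stable, and attracts every trajectory with $\mathbf c\cdot\mathbf w=\mathbf c\cdot\mathbf w^*$.*

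The receptive field consists of a flat, unsaturated background and an arbitrary graded pattern on the remaining eighth of the synapses.

## 4 What Can Any Subtractive Signal Achieve?

A cell need not compute its decay from a conserved quantity. It might use any function of the history of its weights. To compare all such mechanisms, we add independent noise at each synapse:

$$d\mathbf w=(\mathbf C\mathbf w+\mathbf b)\,dt-\mathbf s\,dY+\sigma\,d\boldsymbol\xi .\tag{6}$$

Here $\boldsymbol\xi$ is standard Brownian motion, $\mathbf w(0)$ is deterministic, and the accumulated decay $Y$ is any measurable scalar process with $Y(0)=0$. There are no hard limits in Eq. 6. We ask how well the decay alone can hold $N$ synapses in place. Further synapses that remain at their limits can be included in $\mathbf b$.

Let $V_N(\kappa)$ be the infimum of

$$\sigma^{-2}\sup_t\ \mathbb E\,|\mathbf w(t)-\mathbf w(0)|^2$$

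over all $\mathbf C$ with spectrum in $[1,\kappa]$, all unit vectors $\mathbf s$, and all $\mathbf b$, $\mathbf w(0)$ and $Y$.

**Conclusion 5** *At a fixed condition number, every subtractive mechanism amplifies noise exponentially in the number of synapses it holds in place.*

**Theorem 6** *For each $\kappa>1$,*

$$\lim_{N\to\infty}\frac{\ln V_N(\kappa)}{N}=L(\kappa)\equiv\frac{2\pi K(1/\kappa)}{K(\sqrt{1-\kappa^{-2}})}\ \ge\ \frac{\pi^2}{\ln4\kappa},$$

*where $K$ is the complete elliptic integral of the first kind, as a function of the modulus. The same limit is obtained using only constraints $\mathbf c\cdot\mathbf w=\text{constant}$, with $\mathbf c$ not required to be positive.*

Thus, as $\sigma\to0$ with $\kappa$ fixed, the largest number of synapses that can be held within a fixed root-mean-square distance of their starting point is asymptotic to $(2/L(\kappa))\ln(1/\sigma)$. Nonlinearity and memory in the decay signal do not improve this constant.

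## 5 Discussion

Saturation under a subtractive constraint has two separate guarantees. One is close agreement between the subtracted vector and the constraint vector, and Theorem 2 says exactly how close. The other is the condition of Theorem 3 on the correlations. The standard models of receptive field sharpening enjoy both. A model with heterogeneous inputs and firing-rate homeostasis may have neither, and its outcome can then be the reverse of the expected one.

Our examples are constructed, and we do not claim that they are typical of biological inputs. Theorem 6 suggests that large graded receptive fields maintained by subtraction alone would be fragile. It can be read as the form of the instability theorem of [8] that holds for every subtractive mechanism.

Some questions remain. Theorems 2 and 3 concern regular fixed points, and do not bound the number of unsaturated synapses on a periodic or chaotic attractor. We also do not know whether the flat background in Theorem 5 can be removed while keeping the condition number polynomial in $N$.

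## A Proofs of Mathematical Results

In the inner product $\langle\mathbf x,\mathbf y\rangle=\mathbf x^{\mathrm T}\mathbf H\mathbf y$, with norm $\|\cdot\|$, the vectors $\epsilon\mathbf s+\boldsymbol\nu$ allowed in Eq. 1 form the normal cone of $\Omega$. Equation 1 is therefore a Lipschitz perturbation of a maximal monotone flow. It has a unique Lipschitz solution from each point of $\Omega$, and its velocity is almost everywhere the projection of $\mathbf C\mathbf w+\mathbf b$ onto the tangent cone of $\Omega$ [3]. Differential inequalities below hold almost everywhere.

**Lemma 1** *Let $\mathbf w^*$ be a regular fixed point with at least two unsaturated synapses. If it is stable, it is asymptotically stable for Eq. 1. If it is unstable, it is not Lyapunov stable.*

*Proof.* Put $\boldsymbol\delta=\mathbf w-\mathbf w^*$, and consider the face of $\Omega$ on which the saturated synapses keep their values. The multipliers that hold $\mathbf w$ on this face are continuous in $\mathbf w$, so the $\nu_i$ keep their signs near $\mathbf w^*$. The face is thus locally invariant, with flow $\dot{\boldsymbol\delta}_F=\mathbf D\boldsymbol\delta_F$. It remains to show that nearby trajectories reach it after a path of length $O(\|\boldsymbol\delta\|)$.

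The function $J=-\langle\boldsymbol\nu^*,\boldsymbol\delta\rangle$ is zero on the face and positive elsewhere in $\Omega$. Off the face, some synapse outside $F$ can move toward its limit while a synapse in $F$ compensates. Near $\mathbf w^*$, the drive has a component bounded away from zero in this feasible direction. Hence $\|\dot{\mathbf w}\|\ge k$ for a constant $k>0$. Since the velocity is a projection onto a cone, $\langle\mathbf C\mathbf w+\mathbf b,\dot{\mathbf w}\rangle=\|\dot{\mathbf w}\|^2$. Therefore

$$-\dot J=\|\dot{\mathbf w}\|^2-\langle\mathbf C\boldsymbol\delta,\dot{\mathbf w}\rangle\ge\tfrac k2\|\dot{\mathbf w}\|$$

for small $\boldsymbol\delta$. The face is reached in finite time, after a path of length at most $2J/k$. •

**Proof of Theorem 1.** Let $\mathbf P=\mathbf 1-\mathbf s\mathbf c^{\mathrm T}/(\mathbf s\cdot\mathbf c)$, $\omega(z)=\det(z-\mathbf C)$ and $q(z)=\det(z-\mathbf D)$. The range of $\mathbf{PC}$ lies in $\mathbf c^\perp$, so $\det(z-\mathbf{PC})=zq(z)$. The determinant formula for a rank-one perturbation then gives

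$$\frac{q(z)}{\omega(z)}=\frac{\mathbf c^{\mathrm T}(z-\mathbf C)^{-1}\mathbf s}{\mathbf c\cdot\mathbf s}=\sum_a\frac{r_a}{z-\lambda_a},\qquad r_a=\frac{c_as_a}{\mathbf c\cdot\mathbf s}.\tag{7}$$

Here $c_a$ and $s_a$ are components in an orthonormal eigenbasis of $\mathbf C$. All poles in Eq. 7 are simple. A repeated eigenvalue of $\mathbf C$ is therefore a positive root of $q$, which proves the last statement.

For distinct eigenvalues, $r_a=q(\lambda_a)/\omega'(\lambda_a)$. If no root of $q$ has positive real part, then $|q(\lambda)|\ge\lambda^{N-1}$ for $\lambda>0$. The Cauchy–Schwarz inequality now gives

$$\sec\theta\ \ge\ \sum_a|r_a|\ \ge\ \sum_a\frac{\lambda_a^{N-1}}{|\omega'(\lambda_a)|}=\Lambda .$$

The second inequality is strict if all roots have negative real part.

Conversely, suppose $\sec\theta>\Lambda$. Put $r_a=(\lambda_a+\eta)^{N-1}/\omega'(\lambda_a)$. These are the residues of $(z+\eta)^{N-1}/\omega(z)$, so they sum to 1. As $\eta$ goes from 0 to $\infty$, the sum $\sum|r_a|$ rises continuously from $\Lambda$ to $\infty$. Choose $\eta>0$ so that it equals $\sec\theta$.

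The vectors with components $\sqrt{|r_a|}$ and $\operatorname{sign}(r_a)\sqrt{|r_a|}$ then meet at angle $\theta$. An orthogonal matrix $\mathbf U$ carries their directions to those of $\mathbf s$ and $\mathbf c$. For $\mathbf C=\mathbf U\operatorname{diag}(\lambda_a)\mathbf U^{\mathrm T}$, Eq. 7 gives $q(z)=(z+\eta)^{N-1}$. •

**Proof of Corollary 1.** In Eq. 3, discard the terms with $a>k$. Then discard the factors with $b>k$, each of which exceeds 1. What remains is $\sum_{a\le k}|\ell_a(0)|$, where the $\ell_a$ are the Lagrange polynomials for the nodes $x_a=1/\lambda_a$, $a\le k$.

Let $T$ be the Chebyshev polynomial of degree $k-1$, transferred to $[x_1,x_k]$. Then $|T(x_a)|\le1$ and $T(0)=\sum_aT(x_a)\ell_a(0)$. Hence

$$\Lambda\ \ge\ |T(0)|=\cosh\!\left(2(k-1)\operatorname{artanh}\sqrt{\lambda_k/\lambda_1}\right).\tag{8}$$

The corollary follows from $\cosh\tau>\Lambda$. Equality holds in Eq. 8 when $k=N$ and the nodes are the extrema of $T$ on that interval, because $T(x_a)$ and $\ell_a(0)$ then both alternate in sign. •

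**Proof of Corollary 2.** For $\alpha=2$, term $a$ of Eq. 3 is $2(N!)^2/[(N-a)!\,(N+a)!]$. Summing binomial coefficients gives the stated formula.

In general, term $a$ is $\exp\bigl(-\sum_{b\le N,\,b\ne a}f(b/a)\bigr)$, where $f(u)=\ln|1-u^{-\alpha}|$. This function is monotone on $(0,1)$ and on $(1,\infty)$, so its Riemann sums converge wherever it is integrable. It is negative on $(1,\infty)$. The standard integral $\int_0^\infty f$ equals $\pi\cot(\pi/\alpha)$ for $\alpha>1$, and is $-\infty$ for $\alpha\le1$.

If $\alpha>2$, extend the sum to all $b\ne a$. This bounds term $a$, uniformly in $N$, by $\exp(-a[\pi\cot(\pi/\alpha)+o(1)])$, which is summable. If $\alpha<2$, choose an integer $R\ge2$ with $\int_0^Rf<0$. The term $a=\lfloor N/R\rfloor$ is then at least $\exp(-a[\int_0^Rf+o(1)])$, which is exponentially large. •

**Proof of Theorem 2.** (a) Rescale $\mathbf c$ so that $1\le h_i\le\rho$. Let a bar denote the average over $F$ with weights proportional to $s_i^2$. Since $(h_i-1)(\rho-h_i)\ge0$,

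$$\overline{h^2}\le(1+\rho)\bar h-\rho\le\frac{(1+\rho)^2}{4\rho}\,\bar h^2 .$$

This is the usual argument for Kantorovich's inequality. It shows that the angle between $\mathbf s_F$ and $\mathbf c_F$ satisfies

$$\sec\theta=\sqrt{\overline{h^2}}\big/\bar h\le\cosh(\tfrac12\ln\rho).\tag{9}$$

By interlacing, $\mathbf C_F$ has condition number at most $\kappa$. If it has a repeated eigenvalue, the fixed point is unstable. Otherwise Eq. 8 gives $\Lambda\ge\cosh(\frac12\ln\rho_m(\kappa))$ for its spectrum. Theorem 1, applied on $F$, completes the proof.

(b) Choose $1<\kappa'<\kappa$ with $\rho>\rho_m(\kappa')$. On $m$ synapses, take $h_1=\rho$ and all other $h_i=1$. Take a positive unit vector $\mathbf s$ with $s_1^2=1/(1+\rho)$. Equality then holds in Eq. 9.

Let the $1/\lambda_a$ be the $m$ Chebyshev extrema on $[1/\kappa',1]$, so that $\Lambda=\cosh(\frac12\ln\rho_m(\kappa'))<\sec\theta$. Theorem 1 supplies a matrix $\mathbf C_0$ with this spectrum for which $\mathbf D$ is stable. Add one synapse with $s_{m+1}=c_{m+1}=1$, and set

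$$\mathbf C=\begin{pmatrix}\mathbf C_0&-d\,\mathbf C_0\mathbf n\\-d\,\mathbf n^{\mathrm T}\mathbf C_0&1\end{pmatrix},\qquad\mathbf w^*=\begin{pmatrix}d\,\mathbf n\\1\end{pmatrix}.$$

For small $d>0$, $\mathbf C$ is positive definite with condition number below $\kappa$. The first $m$ entries of $\mathbf C\mathbf w^*$ vanish and the last is positive. So $\mathbf w^*$ is a regular fixed point with $\epsilon=0$, and it is stable. •

**Proof of Theorem 3.** Put $\Delta_{ij}=s_iC_{jj}-s_jC_{ij}$. From Eq. 2,

$$(\mathbf c_F\cdot\mathbf s_F)\operatorname{tr}\mathbf D=\sum_{i,j\in F,\ i\ne j}c_i\Delta_{ij}.$$

The numbers $\Delta_{ij}$ and $\Delta_{ji}$ cannot both vanish, since that would give $C_{ii}C_{jj}=C_{ij}^2$. Under condition 1, the trace is therefore positive whenever $|F|\ge2$, and the fixed point is unstable.

Suppose instead that some $\Delta_{ij}<0$. For $F=\{i,j\}$, $\mathbf D$ is a scalar, and it is negative when $c_i/c_j$ is large. Take any $\mathbf w^*$ with exactly these two synapses unsaturated, and an admissible $\boldsymbol\nu$ that is nonzero at all the others. The teacher $\mathbf b=\boldsymbol\nu-\mathbf C\mathbf w^*$ makes $\mathbf w^*$ a stable regular fixed point. •

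**Proof of Theorem 4.** The Cauchy matrix $1/(h_i+\beta_a)$ is nonsingular. The $\mathbf u^a$ thus form a basis, and $\mathbf C$ is positive definite. So is $\mathbf B=\sum_ag_a\beta_a\mathbf u^a\mathbf u^{a\mathrm T}$. The definition of $\mathbf u^a$ gives

$$\mathbf H\mathbf u^a=\mathbf c-\beta_a\mathbf u^a .$$

Hence $\mathbf{HCw}=-\mathbf{Bw}$ up to a multiple of $\mathbf c$. Also $\mathbf{Hs}=\mathbf c$. Multiplying Eq. 1 by $\mathbf H$, we obtain

$$\mathbf H\dot{\mathbf w}=-\nabla\Phi(\mathbf w)-\tilde\epsilon\,\mathbf c-\mathbf H\boldsymbol\nu$$

for a scalar $\tilde\epsilon$. The minimizer of $\Phi$ over $\Omega$ is therefore a fixed point.

Let $\boldsymbol\delta=\mathbf w-\mathbf w'$ be the difference of two solutions. We have $\mathbf c\cdot\boldsymbol\delta=0$, and $\delta_i(\nu_i-\nu_i')\ge0$ for each $i$. Thus

$$\frac{d}{dt}\tfrac12\,\boldsymbol\delta^{\mathrm T}\mathbf H\boldsymbol\delta\le-\boldsymbol\delta^{\mathrm T}\mathbf B\boldsymbol\delta,$$

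which gives exponential convergence.

Any prescribed $\mathbf w^*\in\Omega$ is fixed when $\mathbf b=-\mathbf C\mathbf w^*$. At an interior fixed point, $\mathbf C\mathbf w^*+\mathbf b=\epsilon\mathbf s$. This is the Lagrange condition for the stated strictly convex minimization. •

**Proof of Theorem 5.** We arrange that the differences between weights evolve by a triangular system, and that the hard limits shrink these differences. All implied constants are absolute.

*Construction.* Let $\phi_1=\psi_1=1$ and

$$\phi_{i+1}=\left(1+\tfrac1{3i}\right)\phi_i,\qquad\psi_{i+1}=\left(1+\tfrac2{3i}\right)\psi_i .$$

Then $\phi_i\asymp i^{1/3}$, $\psi_i\asymp i^{2/3}$ and $\phi_i\psi_i\ge i$. Put $\zeta=(\rho-1)/\phi_N$ and $c_i=1+\zeta\phi_i$.

Given $\eta\ge0$, define a lower triangular matrix $\mathbf A$ by $A_{11}=0$, $A_{ii}=-\eta$ for $i\ge2$, and

$$A_{ij}=\psi_j\phi_i-\psi_i\phi_j+\gamma_i-\gamma_j\qquad(j<i).$$

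Here $\gamma_1=0$, and $\gamma_2,\gamma_3,\dots$ are chosen in turn so that every row of $\mathbf A$ sums to zero. Define the symmetric matrices

$$Q_{ij}=\psi_{\min(i,j)}\phi_{\max(i,j)}+\gamma_{\max(i,j)},\qquad \mathbf C=\mathbf Q+\frac{\boldsymbol\psi\mathbf n^{\mathrm T}+\mathbf n\boldsymbol\psi^{\mathrm T}}{\zeta}+M\mathbf n\mathbf n^{\mathrm T}+\operatorname{diag}(A_{ii}),$$

with $M$ to be chosen. Checking the cases $j\ge i$ and $j<i$ gives

$$C_{ij}=A_{ij}+\frac{\psi_i}{\zeta}\,c_j+\left(\frac{\psi_j}{\zeta}+\gamma_j+M\right).\tag{10}$$

*Condition number.* First let $\eta=0$. Write $\Delta x_i=x_{i+1}-x_i$, and $\bar x_i$ for the mean of $x_1,\dots,x_i$. Induction on $i$ gives

$$\phi_i-\bar\phi_i=\tfrac34(i-1)\Delta\phi_i,\qquad\psi_i-\bar\psi_i=\tfrac35(i-1)\Delta\psi_i .$$

Subtracting the row-sum conditions for rows $i$ and $i+1$ gives

$$\Delta\gamma_i=\bar\phi_i\,\Delta\psi_i-\bar\psi_i\,\Delta\phi_i=O(1).$$

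Let $\mathbf e_i$ be the coordinate vectors, and put $R_{ij}=(\mathbf e_{i+1}-\mathbf e_i)^{\mathrm T}\mathbf Q(\mathbf e_{j+1}-\mathbf e_j)$ for $i,j<N$. Expanding, we find $\mathbf R=\mathbf S+\operatorname{diag}(k_i)$, where

$$S_{ij}=\Delta\psi_{\min(i,j)}\,\Delta\phi_{\max(i,j)},$$

$$k_i=\Delta\psi_i(\phi_i-\bar\phi_i)-\Delta\phi_i(\psi_i-\bar\psi_i)=\frac{(i-1)\phi_i\psi_i}{30\,i^2}.$$

Thus $k_1=0$, and $k_i\ge1/60$ for $i\ge2$.

We can write $S_{ij}=\Delta\phi_i\Delta\phi_j\min(t_i,t_j)$, where $t_i=2\psi_i/\phi_i$ is positive and increasing. So $\mathbf S$ is positive semidefinite, and consequently $(\mathbf S\mathbf x)_1^2\le S_{11}\,\mathbf x^{\mathrm T}\mathbf S\mathbf x$. Now $S_{11}=2/9$, and the entries $S_{1j}=O(j^{-2/3})$ are square summable. It follows that $x_1^2=O(\mathbf x^{\mathrm T}\mathbf S\mathbf x+\sum_{j\ge2}x_j^2)$. Hence $\mathbf x^{\mathrm T}\mathbf R\mathbf x\ge a_0|\mathbf x|^2$ for an absolute constant $a_0>0$.

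Any vector can be written as $\mathbf v=x_0\mathbf e_1+\sum_{i<N}x_i(\mathbf e_{i+1}-\mathbf e_i)$, with $|\mathbf v|\le|x_0|+2|\mathbf x|$. Then

$$\mathbf v^{\mathrm T}\mathbf C\mathbf v=(M+1+2/\zeta)\,x_0^2+2x_0\,\mathbf u\cdot\mathbf x+\mathbf x^{\mathrm T}\mathbf R\mathbf x,\qquad u_j=\Delta\phi_j+\Delta\gamma_j+\Delta\psi_j/\zeta .$$

We have $|\mathbf u|^2=O(N+N^{1/3}\zeta^{-2})=O(N/(\rho-1)^2)$. Take $M$ to be a large absolute multiple of $N/(\rho-1)^2$. Then $\mathbf v^{\mathrm T}\mathbf C\mathbf v\ge x_0^2+\frac12a_0|\mathbf x|^2$, so the smallest eigenvalue of $\mathbf C$ exceeds a positive absolute constant.

Since $Q_{ij}=O(N)$ and $\psi_i/\zeta=O(N/(\rho-1))$, we may also take every entry of $\mathbf C$ to lie between $M/2$ and $2M$. The largest eigenvalue is then at most $2NM$. This gives the stated condition number. The matrix depends continuously on $\eta$, so positivity and the bound persist, with a larger constant, for some $\eta>0$. Fix such an $\eta$.

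*Convergence.* Put $\boldsymbol\delta=\mathbf w-\mathbf w^*$ and $z_i=\delta_i-\delta_1$. Since $\mathbf c\cdot\boldsymbol\delta=0$, Eq. 10 shows that $\mathbf C\boldsymbol\delta$ and $\mathbf A\boldsymbol\delta$ differ by a multiple of $\mathbf n$. The rows of $\mathbf A$ sum to zero and its first row vanishes, so

$$\dot z_i=-\eta z_i+\sum_{1<j<i}A_{ij}z_j-(\nu_i-\nu_1),\qquad i\ge2.\tag{11}$$

The $z_i$ are coordinates on $\mathbf c^\perp$. All eigenvalues of $\mathbf D$ therefore equal $-\eta$, and $\mathbf w^*$ is stable.

Suppose that $z_j\to0$ for all $j<i$, and that eventually $z_i(\nu_i-\nu_1)\ge0$. Equation 11 then gives $\frac{d}{dt}z_i^2\le-2\eta z_i^2+o(1)$, so $z_i\to0$. We apply this observation inductively.

Let $n_0=\lceil7N/8\rceil$. For $i\le n_0$ we have $z_i=w_i-w_1$. The two synapses have the same limits, so $z_i(\nu_i-\nu_1)\ge0$ at all times. Hence $z_2,\dots,z_{n_0}\to0$. The constraint, together with $|\delta_i|\le\frac34$ and $1\le c_i\le2$, now gives

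$$\limsup|\delta_1|\le\frac32\,\frac{N-n_0}{n_0}\le\frac3{14}<\frac14 .$$

Eventually, then, synapse 1 is unsaturated and $\nu_1=0$. From that time on, $\nu_i>0$ implies $\delta_i\ge\frac14$ and so $z_i>0$. Likewise $\nu_i<0$ implies $z_i<0$. The induction thus continues up to $i=N$. Finally, $\mathbf z\to\mathbf 0$ and $\mathbf c\cdot\boldsymbol\delta=0$ give $\boldsymbol\delta\to\mathbf 0$. •

**Proof of Theorem 6.** Let $Z_k(\kappa)$ be the Zolotarev number: the infimum of $\sup_{[1,\kappa]}|r|\big/\inf_{[-\kappa,-1]}|r|$ over rational functions $r$ with numerator and denominator of degree at most $k$. We use two published facts.

* $e^{-kL(\kappa)}\le Z_k(\kappa)\le4e^{-kL(\kappa)}$, and $L(\kappa)\ge\pi^2/\ln4\kappa$ [2, section 3].
* If a symmetric $n\times n$ matrix $\mathbf X$ has spectrum in $[1,\kappa]$ and $\mathbf{XG}+\mathbf{GX}=\mathbf g\mathbf g^{\mathrm T}$, then the smallest singular value of $\mathbf G$ is at most $Z_{n-1}(\kappa)$ times the largest [2, Theorem 2.1].

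Let $n=N-1$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf s^\perp$. Write $\mathbf w-\mathbf w(0)=\mathbf y+y_0\mathbf s$, with $\mathbf y\in\mathbf s^\perp$. Projecting Eq. 6 removes $Y$:

$$d\mathbf y=(\mathbf X\mathbf y+y_0\mathbf g+\mathbf f)\,dt+\sigma\boldsymbol\Pi\,d\boldsymbol\xi .\tag{12}$$

Here $\mathbf X$ is the compression of $\mathbf C$ to $\mathbf s^\perp$, with spectrum in $[1,\kappa]$. The vector $\mathbf g=\boldsymbol\Pi\mathbf C\mathbf s$ has length at most $\kappa$, and $\mathbf f$ is constant.

*Lower bound.* Suppose $\mathbb E|\mathbf w(t)-\mathbf w(0)|^2\le\sigma^2V$ for all $t$. The matrix $\mathbf G=\int_0^\infty e^{-t\mathbf X}\mathbf g\mathbf g^{\mathrm T}e^{-t\mathbf X}dt$ satisfies the equation in the second fact, and its eigenvalues are at most $\kappa^2/2$. Put $Z=Z_{n-1}(\kappa)$. There is then a unit vector $\mathbf v\in\mathbf s^\perp$ for which $\chi(t)=\mathbf v\cdot e^{-t\mathbf X}\mathbf g$ satisfies $\int_0^\infty\chi^2\le\kappa^2Z/2$. Also $|\chi(t)|\le\kappa e^{-t}$. Splitting the integral at $t=\ln(1/Z)=O(N)$ gives

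$$\int_0^\infty|\chi|=O(\sqrt{NZ}),$$

with constants depending only on $\kappa$. By Eq. 12,

$$\mathbf v\cdot e^{-T\mathbf X}\mathbf y(T)=\int_0^T\chi\,y_0\,dt+\sigma\int_0^T(e^{-t\mathbf X}\mathbf v)\cdot d\boldsymbol\xi+\text{a deterministic term}.$$

The left side tends to zero in mean square as $T\to\infty$. The stochastic integral has limiting standard deviation at least $\sigma/\sqrt{2\kappa}$. By Minkowski's inequality, the first integral has standard deviation at most $\sigma\sqrt V\int_0^\infty|\chi|$. Hence $1/V=O(NZ)$, and $\liminf N^{-1}\ln V_N\ge L(\kappa)$.

*Upper bound.* Fix $d>0$ with $1+2d<\kappa$, and put $Z'=Z_{n-1}(\kappa/(1+2d))$. Choose $p_1,\dots,p_n\in[1+2d,\kappa]$ to maximize $\prod_{a<b}|p_a-p_b|/(p_a+p_b)$. Then $p_a$ maximizes $|r|$ on this interval, where $r(x)=\prod_{b\ne a}(x-p_b)/(x+p_b)$. Since $r(-x)=1/r(x)$,

$$\prod_{b\ne a}\left(\frac{p_a-p_b}{p_a+p_b}\right)^2\ge Z'.\tag{13}$$

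Define $\mathbf C$ by its blocks: $\mathbf X=\operatorname{diag}(p_a-d)$, $g_a=d/\sqrt n$ and $\mathbf s^{\mathrm T}\mathbf C\mathbf s=1+d$. The diagonal blocks have spectrum in $[1+d,\kappa-d]$, and $|\mathbf g|=d$. So $\mathbf C$ has spectrum in $[1,\kappa]$. Take $\mathbf b=\mathbf w(0)=\mathbf 0$.

The matrix $G_{ab}=g_ag_b/(p_a+p_b)$ is positive definite, and satisfies $(\mathbf X+d)\mathbf G+\mathbf G(\mathbf X+d)=\mathbf g\mathbf g^{\mathrm T}$. Multiplying by $\mathbf G^{-1}$ and taking the trace gives $\mathbf g^{\mathrm T}\mathbf G^{-1}\mathbf g=2\sum p_a\le2n\kappa$. The Cauchy determinant formula and Eq. 13 give

$$(\mathbf G^{-1})_{aa}=\frac{2p_a}{g_a^2}\prod_{b\ne a}\left(\frac{p_a+p_b}{p_a-p_b}\right)^2\le\frac{2\kappa n}{d^2Z'}.$$

Let $\mathbf c=\mathbf s+\mathbf G^{-1}\mathbf g$, and enforce $\mathbf c\cdot\mathbf w=0$ by setting $dY=\mathbf c\cdot(\mathbf{Cw}\,dt+\sigma\,d\boldsymbol\xi)$. Then $y_0=-\mathbf g^{\mathrm T}\mathbf G^{-1}\mathbf y$, which is Bass's stabilizing feedback [1]. For $U=\mathbf y^{\mathrm T}\mathbf G^{-1}\mathbf y$, Itô's formula gives

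$$\frac{d}{dt}\mathbb EU=-2d\,\mathbb EU-\mathbb Ey_0^2+\sigma^2\operatorname{tr}\mathbf G^{-1}.$$

Thus $\mathbb EU\le\sigma^2\operatorname{tr}\mathbf G^{-1}/(2d)$ for all $t$. Since $|\mathbf w|^2=|\mathbf y|^2+y_0^2\le(d^2/2+2n\kappa)U$, we obtain $V_N=O(N^3/Z')$, with a constant depending on $d$ and $\kappa$. Hence $\limsup N^{-1}\ln V_N\le L(\kappa/(1+2d))$. Letting $d\to0$ completes the proof. •
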